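# Real Zeros of Infinitely Wide Tensor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The length-scale of a prior on functions is classically measured by how often its sample paths cross zero. The Gaussian Process attached to a matrix product state with $n$ nodes has $\sqrt n$ real zeros on average. In this paper, we count the zeros of the tensor network itself. We prove that at every fixed bond dimension $D\ge2$, an explicit positive fraction $c_D$ of its $n$ zeros is real in the infinite-width limit. For example, $c_2=2\log 2/\pi$ and $c_3=1-\log 2$. We determine the limiting distribution of all complex zeros by computing exactly the top Lyapunov exponent of the real Gaussian pencil $A+zB$ at complex $z$. For open boundary conditions we obtain the expected number of real zeros for all $n$ and $D$, and with it the whole crossover from $\sqrt n$ to $c_Dn$. Linear growth persists for general kernels, including neural kernels.

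## 1 Introduction

Since Neal [1], Gaussian Processes (GPs) have served as descriptions of wide random networks. Guo and Draper [2] proposed such a description for a matrix product state (MPS), both when the bond dimension $D$ grows and when the number of nodes $n$, which they call the width, grows with $D$ fixed. They also examined the length-scale of the sample paths numerically. Since the length-scale of a GP is read from its rate of zero crossings [3, Ch. 4], we ask: *how many zeros of an infinitely wide tensor network are real?*

Later work has concentrated on the values of the response. Wesel and Batselier [4] proved the GP limit for fixed $n$ and $D\to\infty$. At fixed $D$ the central limit argument of [2] does not apply, because its summands share factors. Hanin and Nica [5] found log-normal corrections to matrix products when $n$ and $D$ are comparable. The moment computations of [6, 7] identify $n/D$ as the parameter controlling Gaussian behaviour of an MPS; see [8] for Haar-random networks. These results say when the GP description fails, but they do not give the length-scale once it has failed.

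On the side of real zeros, the Gaussian theory is presented by Edelman and Kostlan [9], and Briquel and Bürgisser [10] give upper bounds for random sums of products. Real eigenvalues of Gaussian products have been counted in [11, 12]. Those are the zeros of a polynomial of degree $D$, whereas our variable enters every factor and the degree is $n$. The Lyapunov exponent of $A+zB$ was known for real $z$ [13] and for $z=\pm i$ [14], the real and complex Ginibre ensembles. To our knowledge, Theorems 2–5 below are new.

## 2 Preliminaries: Zeros of Gaussian Processes

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\hat v=v/|v|$. The following result is classical.

**Theorem 1** (Edelman–Kostlan [9]). *Let $v:I\to\mathbb R^m\setminus\{0\}$ be a $C^1$ curve and $\xi$ a standard Gaussian vector. The expected number of zeros of $\langle \xi,v(x)\rangle$ in $I$ is $\frac1\pi\int_I|\hat v'(x)|\,dx$.*

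In terms of the covariance $k$, we have $|\hat v'|^2=\partial_x\partial_y\log k(x,y)|_{y=x}$. Replacing $k$ by $k^n$ therefore multiplies the expected number of zeros by $\sqrt n$. In particular, the Kostlan polynomial, which is the GP with covariance $(1+zw)^n$, has $\sqrt n$ real zeros on average.

## 3 Zeros of Tensor Networks

### 3.1 Set-up of the Tensor Network

Let $D\geq2$ and let $W\ne0$ be a deterministic real $D\times D$ matrix. The response is
$$\psi(x)=\operatorname{Tr}[Z_n(x)\cdots Z_1(x)W],\qquad Z_j(x)=\sum_sA_j^s\,\phi_j^s(x),$$
where the $D\times D$ matrices $A^s_j$ have independent standard normal entries. The choice $W=I$ is the *ring* of [2], and $W$ of rank one is the *open chain*. The prior variance of the nodes has no effect on the zeros.

We first take the kernel $\phi(x)=[x,1-x]$ of [2], with the same input at every node. After the substitution $z=x/(1-x)$, we are studying the polynomial
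$$p_n(z)=\operatorname{Tr}[(A_n+zB_n)\cdots(A_1+zB_1)W],$$
with $A_j,B_j$ independent standard Gaussian matrices. It has degree $n$ almost surely. Its covariance is a multiple of $(1+zw)^n$, so its GP is the Kostlan polynomial. Let $N_n$ be its number of distinct real zeros, and let $m_n=\mathrm E N_n$.

### 3.2 Infinite-Width Pure Tensor Networks

#### 3.2.1 Theory

Define
$$r_D=\frac{\Gamma(D/2)}{\Gamma((D-1)/2)},\qquad c_D=\frac{2r_D}{\sqrt\pi}\int_0^1\frac{u^{D-2}}{1+u}\,du .$$
As $D\to\infty$, $c_D\sim(2\pi D)^{-1/2}$.

**Theorem 2.** *Fix $D\ge2$ and $W\neq0$. As $n\to\infty$,*
$$N_n/n\longrightarrow c_D\quad\text{in }L^1 .$$
*Moreover $m_n=c_Dn+O(1)$. For the ring, $m_n=c_Dn+O(e^{-cn})$ with $c>0$. The constants depend only on $D$.*

The proof is in Appendix B.1. By Markov's inequality, the GP has more than $c_Dn/2$ real zeros with probability $O(n^{-1/2})$. So the total variation distance between the laws of the two zero sets tends to one. Multiplying the network by a positive normalization cannot change this, even if the normalization is random and depends on the input.

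Next we locate all the zeros. Let
$$h(z)=\frac{2|\operatorname{Im}z|}{1+|z|^2}$$
be the distance from $z$, placed on the unit Riemann sphere, to the plane of the real great circle. Let $U\in(0,1)$ and $\Theta\in(0,\pi/2)$ be independent, with densities proportional to $(1-u^2)^{(D-3)/2}$ and $\cos^{D-1}\theta$. Put
$$F(h)=\tfrac12\,\mathrm E\Big[\log\Big(1+\frac{h^2\tan^2\Theta}{U^2}\Big)\,\Big|\,U>h\Big],\qquad 0<h<1 .$$

**Theorem 3.** *Fix $D\ge2$ and $W\ne0$.*

*(a) For each $z$ with $0<h(z)<1$, both $\frac1n\log|p_n(z)|$ and $\frac1n\log\|(A_n+zB_n)\cdots(A_1+zB_1)\|$ converge almost surely to*
$$L(z)=\tfrac12\big[\log(1+|z|^2)+\mathrm E\log\chi_D^2+F(h(z))\big].$$

*(b) Almost surely, the empirical distribution of the zeros of $p_n$ converges weakly to a probability measure $\mu$. This measure is invariant under conjugation and under the rotations of the sphere fixing $\pm i$, and*
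$$\mu\{h\le t\}=t+(1-t^2)F'(t)\quad(0<t<1),\qquad \mu(\mathbb R)=c_D .$$

The proof is in Appendix B.2. Its main point is that the projective dynamics of $A+zB$, taken modulo real rotations, is a reversible Markov chain.

Passing from a Lyapunov exponent to a density of zeros is the idea of the Thouless formula [15]. The mass on $\mathbb R$ comes from a cusp of $L$, a singularity of the kind studied by Derrida and Hilhorst [16]. Part (b) alone would allow these zeros merely to approach the real axis. Theorem 2 shows that all but $o(n)$ of them lie on it.

#### 3.2.2 Discussion on the Crossover to the GP

For the open chain the problem can be solved at finite size. Put
$$\Lambda(\lambda)=\frac{|\Gamma(\frac{2D-1}4+i\lambda)|^2}{\Gamma(\frac{D-1}2)\,\Gamma(\frac D2)},\qquad \omega(\lambda)=\frac{\lambda\sinh(2\pi\lambda)}{2\pi^{5/2}}\,\big|\Gamma(-\tfrac14+i\lambda)\big|^4 .$$
Strict log-convexity of $\Gamma$ gives $0<\Lambda(\lambda)\le\Lambda(0)<1$.

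**Theorem 4.** *For the open chain and all $n\ge1$, $D\ge2$,*
$$m_n=c_Dn+r_D\int_0^\infty\big(1-\Lambda(\lambda)^n\big)\,\omega(\lambda)\,d\lambda ,\tag{1}$$
*and $\int_0^\infty\omega=4\log2/\sqrt\pi$. If $n\to\infty$ and $n/D\to\tau\in(0,\infty)$, then*
$$\frac{m_n}{\sqrt D}\longrightarrow\Phi(\tau)=\frac{\tau}{\sqrt{2\pi}}+\frac1{\sqrt2}\int_0^\infty\big(1-e^{-\tau(2\lambda^2+1/8)}\big)\,\omega(\lambda)\,d\lambda .$$
*We always have $m_n\ge\sqrt n$. As $n\to\infty$ with $D=D(n)$, we have $m_n/\sqrt n\to1$ if and only if $n/D\to0$.*

The proof is in Appendices B.3 and C. It reduces the count to a random affine recursion of the type studied by Kesten [17] and Goldie [18], with the beta-prime multipliers of Chamayou and Letac [19]. We diagonalize the recursion using the rank-one Baxter operator, a tool known from the Toda chain [20] and the log-gamma polymer [21].

### 3.3 General and Neural Kernels

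**Theorem 5.** *Let $\phi_1,\dots,\phi_n$ be i.i.d. nowhere vanishing $C^1$ kernels on a compact interval $I$, independent of the nodes. Let $\ell=\frac1\pi\mathrm E\int_I|\hat\phi_1'|\,dx$. For every $W\ne0$,*
$$m_n\ell\ \le\ \mathrm E\,\#\{x\in I:\psi(x)=0\}\ \le\ n\ell ,$$
*with equality on the left when the kernel is deterministic.*

The proof is in Appendix B.4. For every deterministic kernel, the network thus has exactly $m_n/\sqrt n$ times as many zeros on average as its GP.

The theorem covers the neural kernel $\phi_j^s(x)=a(w_{js}x)$ of [2] with sigmoid activation and i.i.d. weights. It also covers the pure MPS along the segment joining two independent data points with i.i.d. coordinates. Whenever $0<\ell<\infty$, the expected number of zeros at fixed $D$ is of order $n$.

## 4 Examples

The following values are evaluations of the formulas, not simulations.

| $D$ | 2 | 3 | 4 | 8 |
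|---|---|---|---|---|
| $c_D$ | $\frac{2\log2}{\pi}\approx0.441$ | $1-\log2\approx0.307$ | $\frac{4\log2-2}{\pi}\approx0.246$ | $\approx0.156$ |

An open chain with $D=8$ and $n=784$ has $m_n\approx125$, while its GP has $28$ real zeros on average.

For $D=3$ the limit law is elementary:
$$F(h)=\frac{\log(1+h)-h\log2}{1-h},\qquad\mu\{h\le t\}=1+t+\frac{1+t}{1-t}\log\frac{1+t}2 .$$

For the open chain with $n=D=2$, the polynomial is the determinant of a $2\times2$ Gaussian pencil. Recursion (7) below gives $m_2=\pi/2$, in agreement with [22].

## 5 Conclusion

Measured by zero crossings, the length-scale of an infinitely wide MPS is of order $1/(c_Dn)$, while that of its GP is of order $1/\sqrt n$. It is controlled by the bond dimension and not by the prior variance of the nodes. The proof of Theorem 2 shows the reason: at a typical zero, the gradient of the response is concentrated on a few neighbouring nodes, so each stretch of the chain contributes zeros of its own. We leave open a finite-size formula for the ring, the fluctuations of $N_n$, and non-Gaussian priors.

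## References

1. R. Neal, *Bayesian Learning for Neural Networks*, Springer, 1996.
2. E. Guo, D. Draper, Infinitely wide tensor networks as Gaussian process, arXiv:2101.02333.
3. C. Rasmussen, C. Williams, *Gaussian Processes for Machine Learning*, MIT Press, 2006.
4. F. Wesel, K. Batselier, Tensor network-constrained kernel machines as Gaussian processes, arXiv:2403.19500.
5. B. Hanin, M. Nica, Products of many large random matrices and gradients in deep neural networks, *Comm. Math. Phys.* 376 (2020).
6. G. Lami, J. De Nardis, X. Turkeshi, Anticoncentration and state design of random tensor networks, *Phys. Rev. Lett.* 134 (2025).
7. C. Camaño, E. Epperly, R. Meyer, J. Tropp, Linear algebra at exponential scale via tensor network dimension reduction, arXiv:2606.15350.
8. S.-T. Wang, Z. Liu, L.-W. Yu, Gaussian universality and its breakdown in tensor-network machine learning, arXiv:2610.06080.
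9. A. Edelman, E. Kostlan, How many zeros of a random polynomial are real?, *Bull. AMS* 32 (1995).
10. I. Briquel, P. Bürgisser, The real tau-conjecture is true on average, arXiv:1806.00417.
11. P. Forrester, Probability of all eigenvalues real for products of standard Gaussian matrices, arXiv:1309.7736.
12. G. Akemann, S.-S. Byun, The product of $m$ real $N\times N$ Ginibre matrices: real eigenvalues in the critical regime $m=O(N)$, arXiv:2201.07668.
13. J. Cohen, C. Newman, The stability of large random matrices and their products, *Ann. Probab.* 12 (1984).
14. P. Forrester, Lyapunov exponents for products of complex Gaussian random matrices, arXiv:1206.2001.
15. D. Thouless, *J. Phys. C* 5 (1972), 77.
16. B. Derrida, H. Hilhorst, *J. Phys. A* 16 (1983), 2641.
17. H. Kesten, *Acta Math.* 131 (1973), 207.
18. C. Goldie, *Ann. Appl. Probab.* 1 (1991), 126.
19. J.-F. Chamayou, G. Letac, *J. Theoret. Probab.* 4 (1991), 3.
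20. A. Gerasimov, D. Lebedev, S. Oblezin, Baxter operator and Archimedean Hecke algebra, *Comm. Math. Phys.* 284 (2008).
21. I. Corwin, N. O'Connell, T. Seppäläinen, N. Zygouras, Tropical combinatorics and Whittaker functions, *Duke Math. J.* 163 (2014).
22. A. Edelman, E. Kostlan, M. Shub, How many eigenvalues of a random matrix are real?, *J. AMS* 7 (1994).
23. L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer.
24. S. Yakubovich, *Index Transforms*, World Scientific, 1996.
25. I. Gradshteyn, I. Ryzhik, *Table of Integrals, Series, and Products*.

## A. Zeros as Lengths

**Lemma 1.** *There is a seminorm $H$ on $\mathbb R^n$, depending only on $n,D,W$, such that for deterministic nowhere vanishing $C^1$ kernels on a compact interval $I$,*
$$\mathrm E\,\#\{x\in I:\psi(x)=0\}=\frac1\pi\int_IH\big(|\hat\phi_1'|,\dots,|\hat\phi_n'|\big)\,dx .$$
*It satisfies $H(1,\dots,1)=m_n$ and $H(e_j)=1$.*

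**Proof.** We may assume $|\phi_j|=1$. Put $\kappa_j=|\phi_j'|$ and $P=Z_{n-1}\cdots Z_1W$.

Almost surely $P$ vanishes nowhere. Indeed, given a nowhere vanishing $C^1$ curve $v(x)$, the coordinates of $Z_k(x)v(x)$ are independent GPs of positive variance. The first has finitely many zeros by Theorem 1, and the second is almost surely nonzero at those points. Now use induction, starting from a nonzero column of $W$.

Given $P$, Theorem 1 applies to the last node, with the curve $\phi_n\otimes \hat P$. Its speed is $(\kappa_n^2+|\hat P'|^2)^{1/2}$. Since $\phi_j\perp\phi_j'$, the pair $(Z_j(x),Z_j'(x))$ has the law of $(A_j,\kappa_jB_j)$. Hence $\hat P'(x)$ has the law of $\sum_{j<n}\kappa_jV_j$, where the random matrices $V_j$ do not depend on $\kappa$. The formula follows with
$$H(\kappa)=\mathrm E\Big(\kappa_n^2+\Big|\sum_{j<n}\kappa_jV_j\Big|^2\Big)^{1/2}.$$

Taking every $\phi_j=(\cos\theta,\sin\theta)$ on $[0,\pi]$ gives $H(1,\dots,1)=m_n$. Taking this kernel at node $j$ and constant kernels elsewhere gives exactly one zero, so $H(e_j)=1$. ∎

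## B. Zeros of Infinitely Wide Tensor Networks

### B.1 Proof of Theorem 2

We use Theorems 3 and 4, whose proofs do not depend on this section. The constants $c,C,\delta>0$ depend only on $D$, and $c,C$ may change from line to line.

**Step 1: assigning zeros to nodes.** Let $\Psi(A)=\operatorname{Tr}[A_n\cdots A_1W]$. Write $\nabla=(\nabla_1,\dots,\nabla_n)$ for its gradient, where $\nabla_j$ is the gradient in $A_j$. Then $\nabla_j$ does not depend on $A_j$, and $\Psi=\langle\nabla_j,A_j\rangle$.

Let $\mathrm P_j$ be the following law on $\Sigma=\{\Psi=0\}$. The matrices $A_i$, $i\ne j$, and an extra matrix $G$ are independent standard Gaussian, and
$$A_j=G-\langle G,\hat\nabla_j\rangle\hat\nabla_j .$$
We claim that
$$m_n=\sum_{j=1}^n\vartheta_{n,j}(W),\qquad\vartheta_{n,j}(W):=\mathrm E_j\frac{|\nabla_j|}{|\nabla|}\in[0,1].\tag{2}$$

The vectors $(A_j)_j$ and $(B_j)_j$ span a uniformly random plane in $\mathbb R^{nD^2}$, and $N_n$ counts the lines of this plane lying in the cone $\Sigma$. By Crofton's formula, $m_n$ is the area of $\Sigma$ on the unit sphere divided by that of a hyperplane. In polar coordinates this reads
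$$m_n=\sqrt{2\pi}\int_\Sigma\varphi\,d\mathcal H,$$
where $\varphi$ is the standard Gaussian density and $\mathcal H$ is surface measure.

Being multilinear, $\Psi$ is square-free, so $\nabla\neq0$ almost everywhere on $\Sigma$. On $\{\nabla_j\ne0\}$, consider the limit as $t\downarrow0$ of
$$\sqrt{2\pi}\,(2t)^{-1}|\nabla_j|\,\mathbf 1_{|\Psi|<t}\,\varphi\,dA.$$
Integrating over $A_j$ first gives $\mathrm P_j$. The coarea formula gives $\sqrt{2\pi}\,|\nabla_j||\nabla|^{-1}\varphi\,d\mathcal H$. Inserting $1=\sum_j|\nabla_j|^2/|\nabla|^2$ into the formula for $m_n$ proves (2).

**Step 2: long products are nearly of rank one.** Let $\varepsilon(Y)=\sigma_2(Y)/\sigma_1(Y)$ be the ratio of the top two singular values. Let $\Pi,\Pi'$ be independent products of $l,l'$ standard Gaussian matrices. For some $\delta\in(0,1/8]$ and every $V\ne0$,
$$\mathrm E\,\varepsilon(\Pi V\Pi')^\delta\le Ce^{-c\max(l,l')}.\tag{3}$$

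By conditioning and transposing, it suffices to treat $\Pi V$ with $\|V\|=1$. If $v$ is a top left singular vector of $V$, then
$$\varepsilon(\Pi V)\le\frac{\|\wedge^2\Pi\|}{|\Pi v|^2}\le\sum_{r<s}\frac{|\Pi e_r\wedge\Pi e_s|}{|\Pi v|^2}.$$
Here $|\Pi v|$ is a product of $l$ independent copies of $\chi_D$. Each numerator is a product of $l$ independent copies of $\chi_D\chi_{D-1}$. By Cauchy–Schwarz,
$$\mathrm E\,\varepsilon(\Pi V)^\delta\le C\big[\mathrm E\chi_D^{2\delta}\;\mathrm E\chi_{D-1}^{2\delta}\;\mathrm E\chi_D^{-4\delta}\big]^{l/2}.$$
The bracket equals $1$ at $\delta=0$, with derivative $2(\mathrm E\log\chi_{D-1}-\mathrm E\log\chi_D)<0$. This proves (3).

**Step 3: the gradient is localized.** Let $d=\min(j-1,n-j)$ and $1\le k\le d$. We claim that
$$\sum_{|i-j|>k}\mathrm E_j\big(|\nabla_i|/|\nabla_j|\big)^\delta\le Ce^{-ck}.\tag{4}$$

For $i>j$ put $X=A_{i-1}\cdots A_{j+1}$ and $Y=A_{j-1}\cdots A_1WA_n\cdots A_{i+1}$. Then
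$$\Psi=\operatorname{Tr}[YA_iXA_j],\qquad|\nabla_j|=|YA_iX|,\qquad|\nabla_i|=|XA_jY| .$$
Rescale so that $\|X\|=\|Y\|=1$, and let $\varepsilon=\max(\varepsilon(X),\varepsilon(Y))$. Let $x_1x_2^T$ and $y_1y_2^T$ be the top singular components of $X$ and $Y$. Put $\xi=y_2^TA_ix_1$ and $\eta=x_2^TA_jy_1$.

We have $|\nabla_j|\ge|y_1^TYA_iXx_2|=|\xi|$ and $|A_j|\le|G|$. Replacing $X,Y$ by their top components in the equation $\Psi=0$ gives $|\xi\eta|\le2\varepsilon|A_i||G|$. The same replacement gives $|\nabla_i|\le|\eta|+2\varepsilon|G|$. Since $|\xi|\le|A_i|$,
$$\frac{|\nabla_i|}{|\nabla_j|}\le\frac{4\varepsilon|A_i||G|}{\xi^2}.$$
Given $X,Y$, the matrices $A_i,G$ are independent standard Gaussian, and $\xi$ is standard normal. By Cauchy–Schwarz and (3),
$$\mathrm E_j(|\nabla_i|/|\nabla_j|)^\delta\le Ce^{-c(i-j)}+Ce^{-c\max(j-1,\,n-i)} .$$
Sum over $i>j+k$, using $j-1\ge k$. Transposition handles $i<j-k$, and (4) follows.

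Deleting the components $|i-j|>k$ from $\nabla$ changes $|\nabla_j|/|\nabla|$ by at most $\min(1,\sum_{|i-j|>k}|\nabla_i|/|\nabla_j|)$. The remaining nodes form a network with boundary matrix
$$V=A_{j-k-1}\cdots A_1WA_n\cdots A_{j+k+1}.$$
Since $\min(1,\sum x_i)\le\sum x_i^\delta$, (4) gives
$$|\vartheta_{n,j}(W)-\mathrm E\,\vartheta_{2k+1,k+1}(V)|\le Ce^{-ck}.\tag{5}$$

**Step 4: the boundary is forgotten.** The function $\vartheta_{2k+1,k+1}(V)$ is invariant under scaling and under left and right orthogonal multiplication. It therefore takes a single value $\bar\vartheta_k$ on matrices of rank one. We claim that for all $V\neq0$,
$$|\vartheta_{2k+1,k+1}(V)-\bar\vartheta_k|\le C^k\varepsilon(V)^\delta .\tag{6}$$

Let $\|V\|=1$ and $\varepsilon=\varepsilon(V)$, and let $V^0$ be the top singular component of $V$. Let $j$ be the middle node. Couple the two networks by using the same $G$ and the same $A_i$, $i\ne j$. Put
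$$K=(1+|G|)\prod_{i\ne j}(1+|A_i|),\qquad r=|\nabla^0_j|\le K.$$
Using $|\hat x-\hat y|\le2|x-y|/|y|$, we obtain in turn
$$|\nabla_j-\nabla_j^0|\le\varepsilon K,\qquad|A_j-A_j^0|\le4\varepsilon K|G|/r,\qquad|\nabla_i-\nabla_i^0|\le5\varepsilon K^2/r .$$
Hence $|\hat\nabla-\hat\nabla^0|\le10(2k+1)\varepsilon K^2/r^2$. The ratio $|\nabla_j|/|\nabla|$ is a $1$-Lipschitz function of $\hat\nabla$ with values in $[0,1]$, so its change is at most the $\delta$-th power of this bound. As $r$ is a product of $2k$ independent copies of $\chi_D$, both $\mathrm EK^{4\delta}$ and $\mathrm Er^{-4\delta}$ are at most $C^k$. Cauchy–Schwarz proves (6).

**Step 5: conclusion.** By (3), (5) and (6),
$$|\vartheta_{n,j}(W)-\bar\vartheta_k|\le Ce^{-ck}+C^ke^{-c(d-k)} .$$
Take $W$ of rank one, average over $j$, and let $n\to\infty$ with $k$ fixed. By (2) and Theorem 4, $|c_D-\bar\vartheta_k|\le Ce^{-ck}$.

For general $W$, choosing $k$ to be a small multiple of $d$ now gives $|\vartheta_{n,j}(W)-c_D|\le Ce^{-cd}$. Summing over $j$ yields $m_n=c_Dn+O(1)$. For the ring, cyclic symmetry makes all $\vartheta_{n,j}$ equal, and taking $j=\lceil n/2\rceil$ yields the exponentially small error.

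Finally, $\mathbb R$ is closed, so Theorem 3(b) gives $\limsup N_n/n\le c_D$ almost surely. Since $N_n\le n$, we get $\mathrm E(N_n/n-c_D)_+\to0$. Together with $m_n/n\to c_D$, this is convergence in $L^1$. ∎

### B.2 Proof of Theorem 3

Below, $\gamma_s,\gamma_s'$ denote independent Gamma variables of shape $s$ and scale one.

**Step 1: a reversible chain.** Fix $z$ with $h=h(z)\in(0,1)$, and put
$$\rho=\frac{|1+z^2|}{1+|z|^2}=\sqrt{1-h^2}.$$
Multiply $A_k+zB_k$ by a constant of modulus $(1+|z|^2)^{-1/2}$ to obtain a matrix $M_k$ whose entries $\xi$ satisfy $\mathrm E|\xi|^2=1$ and $\mathrm E\xi^2=\rho$. For a fixed $v_0\ne0$ set
$$v_k=M_kv_{k-1},\qquad y_k=v_k/|v_{k-1}|,\qquad q_k=v_k^Tv_k/|v_k|^2 .$$
Given the past, the coordinates of $y_k$ are i.i.d. centred complex Gaussians with $\mathrm E|\xi|^2=1$ and $\mathrm E\xi^2=p:=\rho q_{k-1}$. Thus $y_k$ has density
$$\pi^{-D}(1-|p|^2)^{-D/2}\exp\Big(-\frac{|y|^2-\operatorname{Re}(\bar p\,y^Ty)}{1-|p|^2}\Big).$$

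Write $q'=y^Ty/|y|^2$. The Gram matrix of $\operatorname{Re}y$ and $\operatorname{Im}y$ is
$$\frac{|y|^2}{2}\begin{pmatrix}1+\operatorname{Re}q'&\operatorname{Im}q'\\ \operatorname{Im}q'&1-\operatorname{Re}q'\end{pmatrix}.$$
For $p=0$ this is a Wishart matrix, so $q'$ has law $\nu(dq')\propto(1-|q'|^2)^{(D-3)/2}d^2q'$ on the unit disc. For general $p$, integrating out $|y|$ shows that $(q_k)$ is a Markov chain with transition kernel
$$\frac{(1-\rho^2|q|^2)^{D/2}}{(1-\rho\operatorname{Re}(\bar qq'))^{D}}\,\nu(dq').$$
The denominator is symmetric in $q$ and $q'$. The chain is therefore reversible with respect to
$$\nu_\rho(dq)\propto(1-\rho^2|q|^2)^{-D/2}\,\nu(dq).$$

Under $\nu_\rho$, the variable $w=\sqrt{1-\rho^2|q|^2}$ has density proportional to $(w^2-h^2)^{(D-3)/2}w^{1-D}$ on $(h,1)$. Equivalently, $h/w$ has the law of $U$ given $U>h$.

**Step 2: the exponent.** Given $p$,
$$|y_k|^2\overset d=(1+|p|)\gamma_{D/2}+(1-|p|)\gamma'_{D/2}\overset d=\gamma_D\,(1\pm|p|\sin\Theta),$$
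where $\gamma_D$, $\Theta$ and the fair sign are independent. With $w^2=1-|p|^2$ we have $1-|p|^2\sin^2\Theta=\cos^2\Theta\,(1+w^2\tan^2\Theta)$. Hence
$$\mathrm E[\log|y_k|^2\mid p]=\mathrm E\log\chi_D^2+g(w),\qquad g(w):=\tfrac12\mathrm E\log(1+w^2\tan^2\Theta),$$
where the constant is identified by setting $|p|=1$.

Since $|p|\le\rho<1$, the transition density of the chain $(y_k)$ lies between positive multiples of two fixed Gaussian densities. So Doeblin's condition holds, $\log|y|$ is integrable, and the ergodic theorem applies from every starting point. By Step 1, the stationary mean of $g(w)$ is $F(h)$. Undoing the normalization gives
$$\tfrac1n\log|(A_n+zB_n)\cdots(A_1+zB_1)v_0|\to L(z)\quad\text{almost surely}.$$

Applying this column by column gives the same limit for the norm of the product, and for $|P|$, where $P=(A_{n-1}+zB_{n-1})\cdots(A_1+zB_1)W$. Now $p_n(z)=\sqrt{1+|z|^2}\,|P|\,\xi_n$, where $\xi_n$ is conditionally a centred complex Gaussian with $\mathrm E|\xi_n|^2=1$. Its real or imaginary part has variance at least $1/2$, so $\mathrm P(|\xi_n|<t)\le2t$. Also $\mathrm P(|\xi_n|>1/t)\le t^2$. By Borel–Cantelli, $\log|\xi_n|=o(n)$. This proves (a).

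**Step 3: the zeros.** The functions $\frac1n\log|p_n|$ are subharmonic. By the strong law for $\log(|A_j|+|B_j|)$, they are almost surely uniformly bounded above on compact sets. By (a) and Fubini, almost surely they converge to $L$ almost everywhere.

A sequence of subharmonic functions that is locally uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ [23, Theorem 4.1.9]. Applied to every subsequence, this gives convergence to $L$ in $L^1_{\rm loc}$. Hence the empirical measures converge vaguely to $\mu=\frac1{2\pi}\Delta L$. Since $0\le F\le g(1)$, we have $L=\log|z|+O(1)$ at infinity. So $\mu$ has mass one, and the convergence is weak.

The symmetries of $\mu$ follow from the form of $L$. The substitution $U=h+(1-h)s$ shows that $F$ extends smoothly to $(0,1]$. On the sphere, with signed height $y$, the area element is $dy\,d\varphi$, and the Laplacian acts on functions of $y$ as $\partial_y(1-y^2)\partial_y$. The term $\frac12\log(1+|z|^2)$ contributes the uniform distribution. Thus the law of $y$ under $\mu$ is the distributional derivative of
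$$\tfrac12\big[y+(1-y^2)\,\partial_yF(|y|)\big].$$
Integrating over $[-t,t]$ gives the formula for $\mu\{h\le t\}$.

**Step 4: the mass on the real axis.** By Step 3, $F'(0+)$ exists and equals $\mu(\mathbb R)$. Integration by parts in $w$ gives
$$J:=\int_0^1\frac{g(w)}{w^2}\,dw=\mathrm E[\Theta\tan\Theta+\log\cos\Theta].$$
Another integration by parts gives $\mathrm E[\Theta\tan\Theta]=\frac1{D-1}$. Since $\cos^2\Theta\sim\mathrm{Beta}(\frac D2,\frac12)$,
$$\mathrm E\log\cos\Theta=\tfrac12\Big[\tfrac{\Gamma'}{\Gamma}\big(\tfrac D2\big)-\tfrac{\Gamma'}{\Gamma}\big(\tfrac{D+1}2\big)\Big]=-\int_0^1\frac{u^{D-1}}{1+u}\,du .$$
Hence $J=\int_0^1\frac{u^{D-2}}{1+u}du$. As $g$ is increasing and $J<\infty$, we have $g(w)=o(w)$ as $w\to0$.

Let $f_U$ be the density of $U$. It is bounded on $[0,\frac12]$, and $f_U(0)=2r_D/\sqrt\pi$. The event $U>\frac12$ contributes at most $g(2h)=o(h)$ to $F(h)$. By dominated convergence,
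$$\frac{F(h)}h=\frac1{\mathrm P(U>h)}\int_{2h}^1\frac{g(w)}{w^2}f_U(h/w)\,dw+o(1)\longrightarrow f_U(0)\,J=c_D .$$
So $\mu(\mathbb R)=F'(0+)=c_D$. ∎

### B.3 Proof of Theorem 4

Put $a=\frac{D-1}2$, $b=\frac D2$ and $\beta=\frac{a+b}2$.

**Step 1: a scalar recursion.** Let $W=v_0u^T$, and take all $\kappa_j=1$ in the proof of Lemma 1. Put
$$v_k=A_kv_{k-1},\qquad v_k'=A_kv_{k-1}'+B_kv_{k-1},\qquad v_0'=0.$$
Decompose $v_k'=\alpha_kv_k+w_k$ with $w_k\perp v_k$, and let $T_{k+1}=1+|w_k|^2/|v_k|^2$. Then $m_n=\mathrm E\sqrt{T_n}$.

Given the past, $v_k'-\alpha_{k-1}v_k=A_kw_{k-1}+B_kv_{k-1}$ is Gaussian with covariance $T_k|v_{k-1}|^2I$, and it is independent of $v_k$. Its projection onto $v_k^\perp$ is $w_k$. Therefore
$$T_{k+1}=1+R_kT_k,\qquad T_0:=0,\qquad R_k\ \text{i.i.d.},\quad R_k\overset d=\gamma_a/\gamma_b .\tag{7}$$

**Step 2: a symmetric operator.** Let $\langle f,g\rangle=\int_0^\infty fg\,\frac{dt}t$. Let $Q$ be the integral operator with the following positive symmetric kernel with respect to $dt'/t'$:
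$$Q(t,t')=\frac{(tt')^\beta}{\Gamma(a)\Gamma(b)}\int_0^\infty s^{-2\beta}e^{-s-(t+t')/s}\,\frac{ds}s .$$
Put $\mathcal L_n(t)=\mathrm Ee^{-tT_n/\gamma_b}$, with $\gamma_b$ independent of $T_n$. By (7),
$$\mathcal L_{n+1}(t)=\mathrm E\big[e^{-t/\gamma_b}\mathcal L_n(t\gamma_a/\gamma_b)\big].$$
In the variables $s=t/\gamma_b$ and $t'=s\gamma_a$, this reads $t^{-1/4}\mathcal L_{n+1}=Q(t^{-1/4}\mathcal L_n)$.

Split $t^{-1/4}=f_0+f_1$, where $f_0=t^{-1/4}e^{-2\sqrt t}$. Appendix C shows that $Qf_0=f_0$. Since $\mathcal L_0=1$, it follows that
$$t^{-1/4}(1-\mathcal L_n)=f_1-Q^nf_1\ge0.$$
Now use $2\sqrt{\pi y}=\int_0^\infty(1-e^{-ty})t^{-3/2}dt$ and $\mathrm E\gamma_b^{-1/2}=1/r_D$ to get
$$\frac{2\sqrt\pi}{r_D}\,m_n=\langle f_1-Q^nf_1,f_0\rangle+\langle f_1-Q^nf_1,f_1\rangle .\tag{8}$$

**Step 3: the two terms.** Write $f_1-Q^nf_1=\sum_{k<n}Q^k(f_1-Qf_1)$. By Tonelli and $Qf_0=f_0$, the first term of (8) equals $n\langle f_1-Qf_1,f_0\rangle$. Since $e^{-2\sqrt t}=\mathrm Ee^{-t/\gamma_{1/2}}$,
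$$\langle f_1-Qf_1,f_0\rangle=2\sqrt\pi\,\mathrm E\Big[\sqrt{\gamma_b^{-1}+\gamma_{1/2}^{-1}}-\sqrt{\gamma_{1/2}^{-1}}\Big].$$
Using $(\gamma_b,\gamma_{1/2})\overset d=\gamma_{b+1/2}\,(\cos^2\Theta,\sin^2\Theta)$, this becomes
$$4\int_0^{\pi/2}\frac{\cos^{D-2}\theta\,\sin\theta}{1+\cos\theta}\,d\theta=\frac{2\sqrt\pi}{r_D}\,c_D.$$
By (9) in Appendix C, the second term of (8) equals $2\sqrt\pi\int_0^\infty(1-\Lambda^n)\,\omega\,d\lambda$. This proves (1). The case $n=0$ of (9) gives
$$2\sqrt\pi\int_0^\infty\omega\,d\lambda=\langle f_1,f_1\rangle=4\int_0^\infty\frac{(1-e^{-x})^2}{x^{2}}\,dx=8\log2.$$

**Step 4: the crossover.** As $D\to\infty$, we have $r_D\sim\sqrt{D/2}$. Taylor expansion of $\log\Gamma$ at $\beta$ gives $D\log\Lambda(\lambda)\to-(2\lambda^2+\frac18)$. Dominated convergence in (1) gives the limit $\Phi(\tau)$.

By (7), $T_n\overset d=1+R_1+\dots+R_1\cdots R_{n-1}$. With this representation, $T_{n+k}=T_n+R_1\cdots R_nT_k'$, where $T_k'$ is a copy of $T_k$ independent of $R_1,\dots,R_n$. Since $\mathrm E\sqrt{R_1}=1$, Jensen's inequality for the Euclidean norm gives
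$$m_{n+k}^2\ge m_n^2+m_k^2.$$
As $m_1=1$, we get $m_n\ge\sqrt n$. For the last assertion, we pass to subsequences and consider three cases.

- If $n/D\to0$, then $\mathrm ER_1=1+\frac1{D-2}$ gives $m_n^2\le\mathrm ET_n=(1+o(1))n$.
- If $n/D\to\infty$, then $m_n/\sqrt n\ge c_D\sqrt n\to\infty$.
- If $n/D\to\tau\in(0,\infty)$, we need $\Phi(\tau)^2>\tau$. The function $\Phi(\tau)^2-\tau$ is nonnegative and superadditive, hence nondecreasing. It is also analytic on $(0,\infty)$. If it vanished anywhere, it would therefore vanish identically, contradicting $\Phi(\tau)\ge\tau/\sqrt{2\pi}$. ∎

### B.4 Proof of Theorem 5

Condition on the kernels and apply Lemma 1, with $\kappa_j=|\hat\phi_j'(x)|$. Jensen's inequality and the triangle inequality give
$$m_n\,\mathrm E\kappa_1=H(\mathrm E\kappa)\le\mathrm EH(\kappa)\le\sum_j\mathrm E\kappa_j\,H(e_j)=n\,\mathrm E\kappa_1 .$$
The first inequality is an equality for deterministic kernels. If $\mathrm E\kappa_1=\infty$, then $\mathrm EH(\kappa)=\infty$, because $H(\kappa)\ge\kappa_n$. Now integrate over $I$. ∎

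## C. Diagonalization of the Operator

In this appendix we prove that $Qf_0=f_0$ and that
$$\langle Q^nf_1,f_1\rangle=2\sqrt\pi\int_0^\infty\Lambda(\lambda)^n\,\omega(\lambda)\,d\lambda\qquad(n\ge0).\tag{9}$$

Let $K_\nu$ be the modified Bessel function, and put
$$k_\nu(t)=2K_{2\nu}(2\sqrt t)=t^{-\nu}\int_0^\infty y^{2\nu}e^{-y-t/y}\,\frac{dy}y .$$
The eigenvalue relation below is the rank-one case of that in [20]; we verify it to fix the constants. For $|\operatorname{Re}\nu|<\beta$, integrating over $t'$ gives
$$Qk_\nu(t)=\frac{\Gamma(\beta-\nu)\,t^\beta}{\Gamma(a)\Gamma(b)}\iint(y/s)^{\beta+\nu}(s+y)^{\nu-\beta}e^{-s-y-t/s}\,\frac{ds\,dy}{sy}.$$
Put $r=s+y$ and $q=y/s$, so that $\frac{ds\,dy}{sy}=\frac{dr\,dq}{rq}$ and $t/s=t(1+q)/r$. Integrating over $q$ gives
$$Qk_\nu=\frac{\Gamma(\beta-\nu)\Gamma(\beta+\nu)}{\Gamma(a)\Gamma(b)}\,k_\nu .$$
Since $k_{1/4}=\sqrt\pi f_0$, we get $Qf_0=f_0$. We also get $Qk_{i\lambda}=\Lambda(\lambda)k_{i\lambda}$.

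Write $\tilde f(\lambda)=\langle f,k_{i\lambda}\rangle$. The Kontorovich–Lebedev Plancherel theorem [24, Ch. 2], after the change of variable $x=2\sqrt t$, states that for real $f,g\in L^2(dt/t)$,
$$\langle f,g\rangle=\frac1{\pi^2}\int_0^\infty\tilde f(\lambda)\,\tilde g(\lambda)\,\lambda\sinh(2\pi\lambda)\,d\lambda .$$
We have $f_1\in L^2(dt/t)$. Schur's test with $f_0$ shows that $Q$ is a contraction on this space. Since $|k_{i\lambda}|\le k_0$ and $\langle f_1,k_0\rangle<\infty$, Fubini gives $\widetilde{Q^nf_1}=\Lambda^n\tilde f_1$.

It remains to compute $\tilde f_1$. For $\operatorname{Re}s>0$, the integral defining $k_{i\lambda}$ and [25, 6.621.3] give
$$\langle t^s(1-e^{-2\sqrt t}),k_{i\lambda}\rangle=\Gamma(s+i\lambda)\Gamma(s-i\lambda)-4^{1-2s}\sqrt\pi\,\frac{\Gamma(2s+2i\lambda)\Gamma(2s-2i\lambda)}{\Gamma(2s+\frac12)} .$$
The left side is analytic for $\operatorname{Re}s>-\frac12$, so the identity extends to $s=-\frac14$. There the second term vanishes, because $1/\Gamma(0)=0$. Thus $\tilde f_1(\lambda)=|\Gamma(-\frac14+i\lambda)|^2$, and the Plancherel formula gives (9). ∎
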